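# Spurious Causality between Independent Variables under NML Code in Fixed and Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Telling a causal link from its absence is the most basic task of causal discovery. CLOUD, the method of Kobayashi, Miyaguchi and Matsushima, does so by comparing normalized maximum likelihood (NML) codelengths, and is stated to be consistent. We ask what it reports for two independent fair dice with $k\le m$ faces. We prove that, as $m\to\infty$, it reports a causal arrow with probability tending to one, for every $k\ge2$ and every sample size $n\ge m^3\log^4m$. Unless $k$ and $m$ are nearly equal, the smaller die is declared the cause. For $k=m$, the false arrow shortens the code by $m(\log\log\log m+1-\frac12\log8\pi+o_P(1))$ nats. The proof determines the optimum of multi-reference alignment on pure Gaussian noise, for $k\asymp m$, up to $o(1)$ per observation. We also characterize the independent distributions of full support at which CLOUD is consistent, and show that false arrows occur for smooth non-uniform marginals as well.

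## 1 Introduction

Methods that infer causality from observational data are usually judged by how often they recover a true arrow. They should also report no arrow when there is none. The minimum description length (MDL) principle seems well suited to this, because a causal mechanism has to be paid for before it can be used to compress the data.

Kobayashi et al. (2022, 2024) built CLOUD on this principle. It selects one of four relationships between $X$ and $Y$: independence, confounding, $X\to Y$ and $X\gets Y$. The arrow $X\to Y$ stands for a cyclic additive noise model $Y=f(X)+E$, and its code includes a description of $f$. Theorem 1 of the 2024 paper states that the true relationship is selected with probability tending to one, provided that $f$ is fitted by maximum likelihood.

We consider the following question.

> What does CLOUD report for two independent fair dice?

An arrow has as many real parameters as the independent model. Its only extra cost is the description of $f$, which does not grow with the sample size. The answer therefore depends on whether the best $f$ can extract more from sampling noise than it costs to describe. For two dice with $m$ faces, the gain and the cost agree at order $m\log m$, and again at order $m\log\log m$. We show that the gain is larger at order $m\log\log\log m$.

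Our results are as follows.

- We find the gain up to $o(m)$ for dice of comparable sizes, by solving a Gaussian alignment problem (Theorem 1).
- For fixed alphabets, CLOUD is consistent at an independent pair of full support exactly when neither marginal is periodic (Theorem 2). This corrects the consistency statement above.
- For large fair dice, the error probability tends to one (Theorem 3).
- For smooth marginals on $m$ levels, false arrows occur at sample sizes up to $o(m^{5/2})$ (Theorem 4).

Section 2 recalls the codelengths and our tools, and Section 3 reviews earlier work. Section 4 treats the Gaussian problem, Section 5 applies it to CLOUD, and Section 6 concludes. The propositions are proved in the appendices.

## 2 Preliminaries

Logarithms are natural, and "w.h.p." means with probability tending to one.

### 2.1 The Codelengths of CLOUD

We observe $n$ i.i.d. copies of $(X,Y)\in\mathbb Z_k\times\mathbb Z_m$, where $k,m\ge2$. Let $\ell_X$, $\ell_Y$, $\ell_{X,Y}$ and $\ell_{Y|X}(f)$ be $n$ times the empirical entropies of $X$, $Y$, $(X,Y)$ and $Y-f(X)$. Let $\mathcal C(K,n)$ be the NML normalizer for $K$ categories. By Proposition 1 of Kobayashi et al. (2024), CLOUD selects the smallest of

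$$
\begin{aligned}
\mathcal L_{\perp}&=\ell_X+\ell_Y+\log\mathcal C(k,n)+\log\mathcal C(m,n), & \mathcal L_{X\to Y}&=\mathcal L_\perp-\Delta_{X\to Y},\\
\mathcal L_{C}&=\ell_{X,Y}+\log\mathcal C(km,n), & \mathcal L_{X\gets Y}&=\mathcal L_\perp-\Delta_{X\gets Y}.
\end{aligned}
$$

Here the *saving* of the arrow $X\to Y$ is

$$
\Delta_{X\to Y}=\ell_Y-\min_{f\text{ nonconstant}}\ell_{Y|X}(f)-\log(m^{k-1}-1),\tag{1}
$$

and $\Delta_{X\gets Y}$ is defined symmetrically.

The confounded code $\mathcal L_C$ will play no role. Uniformly for $2\le K\le n$,

$$\log\mathcal C(K,n)=\tfrac{K-1}2\log\tfrac nK+O(K).$$

Indeed, $i^ie^{-i}/i!$ is within constant factors of the coefficient of $z^i$ in $(1-z)^{-1/2}$, which gives $\mathcal C(K,n)=e^{O(K)}\sqrt n\binom{n+K/2-1}{n}$. See Szpankowski and Weinberger (2012) for finer expansions.

If $X$ and $Y$ are independent, then $\ell_X+\ell_Y-\ell_{X,Y}$ lies between $0$ and Pearson's statistic for the true joint law, whose mean is below $km$. Hence

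$$
\mathcal L_C-\mathcal L_\perp=\tfrac{(k-1)(m-1)}2\log\tfrac n{km}+O_P(km),\tag{2}
$$

which is positive w.h.p. when $n/(km)\to\infty$.

**Example 1 (Two fair coins).** For $k=m=2$ the function costs $\log1=0$. The entropy deficits $n\log2-\ell$ of $X$, $Y$ and $X+Y$ converge to independent $\frac12\chi_1^2$ variables. Each of $\mathcal L_\perp$, $\mathcal L_{X\to Y}$ and $\mathcal L_{X\gets Y}$ benefits from a different pair of them. Each of these three answers therefore has limiting probability $1/3$.

### 2.2 Probabilistic Tools

Let $g$ be a standard Gaussian vector and $\sigma$ the uniform probability measure on the sphere $S^{m-1}$. Facts (T1)–(T3) are standard; see, for example, Boucheron et al. (2013).

- **(T1)** If $F$ is 1-Lipschitz, then $P(F(g)\ge\mathbb EF(g)+t)\le e^{-t^2/2}$. For locally Lipschitz $F$, $\operatorname{Var}F(g)\le\mathbb E\|\nabla F(g)\|^2$.
- **(T2)** (Sudakov) If $a_1,\dots,a_m$ have pairwise distances at least 1, then $\mathbb E\max_i\langle a_i,g\rangle$ is at least an absolute constant times $\sqrt{\log m}$.
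- **(T3)** For a unit vector $a$, $\sigma(|\langle a,\theta\rangle|>t)\le2e^{-mt^2/2}$. A 1-Lipschitz function deviates from its mean by $t$ with $\sigma$-probability at most $2e^{-\Omega(mt^2)}$. A cap of angular radius $\phi\le\pi/2$ has measure at most $(\sin\phi)^{m-1}$.
- **(T4)** (Zhai 2018, Theorem 1.1) Let $U_1,\dots,U_n\in\mathbb R^d$ be i.i.d. and centered, with $\|U_i\|\le\beta$. Then $n^{-1/2}\sum_iU_i$ can be coupled to a centered Gaussian vector of the same covariance with root mean square distance at most $5\sqrt d\,\beta(1+\log n)/\sqrt n$.

Finally, let $\hat\pi$ be an empirical distribution of $n$ points, and call $r_y=\sqrt{n/\pi_y}\,(\hat\pi_y-\pi_y)$ its *standardized counts* relative to $\pi$. Since $|(1+t)\log(1+t)-t-t^2/2|\le|t|^3/2$ for $t\ge-1$,

$$
\Big|n\,\mathrm{KL}(\hat\pi\|\pi)-\tfrac12\|r\|^2\Big|\le\sum_y\frac{|r_y|^3}{2\sqrt{n\pi_y}}.\tag{3}
$$

## 3 Existing Work

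Two lines of work bear on our question: causal discovery for discrete data, and the alignment of noisy signals.

### 3.1 Causal Discovery on Discrete Data

Peters et al. (2011) studied cyclic additive noise models and their generic identifiability. They noted that uniform noise makes the two variables independent, so the overlap between the causal and independent models is known. The consistency proof of Kobayashi et al. (2024) uses that an independent distribution lies outside both causal models, which fails on this overlap. Overlap alone does not say which model is selected, since the arrow carries an extra cost of about $k\log m$.

Goddard and Xiang (2021) describe a bias due to unequal support sizes in methods such as distance correlation. Que et al. (2026) give a later NML-based method for latent confounders, which uses a threshold proportional to $n$. We know of no analysis of the saving (1) under independence with uniform marginals.

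### 3.2 Multi-Reference Alignment

Multi-reference alignment seeks the cyclic shifts that best align a set of vectors. Bandeira et al. (2014) studied the objective (4) below and proved it NP-hard in the worst case. Romanov et al. (2021) located a phase transition for a planted signal of length $m$ at signal-to-noise ratio $2\log m$. Balanov et al. (2024) analyzed pure noise aligned to a *fixed* template, known as "Einstein from noise", and found an average of norm asymptotic to $\sqrt{2\log m}$.

Our proofs use three established devices: the method of mixtures (Robbins 1970), the conditional second moment method for planted models (see Banks et al. 2018), and the combination of a weak second moment bound with concentration (Frieze 1990).

In summary, for $k\asymp m$, a fixed template and a union bound identify the leading term $k\log m$ of the optimal alignment. This is exactly what CLOUD charges for $f$. To find the sign of the difference we need the next three terms, and these depend on optimizing the template.

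## 4 Alignment of Pure Noise

### 4.1 Model

Let $g_x$, $x\in\mathbb Z_k$, be independent standard Gaussian vectors in $\mathbb R^m$, and let $(\tau_sg)(y)=g(y+s)$ be the cyclic shift. For $f:\mathbb Z_k\to\mathbb Z_m$ define

$$
S_f=\sum_x\tau_{f(x)}g_x,\qquad Q(f)=\frac{\|S_f\|^2}{2k},\qquad T=T_{k,m}=\max_fQ(f).\tag{4}
$$

Each $2Q(f)$ is $\chi^2_m$, so $\mathbb Ee^{T/2}\le m^k2^{m/2}$. Each $\sqrt{2Q(f)}$, and hence $\sqrt{2T}$, is a 1-Lipschitz function of $(g_x)$. Jensen's inequality and (T1) give

$$
\mathbb ET\le2k\log m+m\log2,\qquad\operatorname{Var}T\le2\,\mathbb ET.\tag{5}
$$

The quantity that governs CLOUD is

$$
D(k,m)=\mathbb ET_{k,m}-\frac m2-k\log m .
$$

**Proposition 1 (Reduction).** *Let $X$ and $Y$ be independent and uniform, with $2\le k\le m$, $m\to\infty$ and $n\ge m^3\log^4m$. Then*

$$
\Delta_{X\to Y}=D(k,m)+O_P(\sqrt m)+o_P(k),\qquad\Delta_{X\gets Y}=D(m,k)+o_P(m).
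$$

The proof is in Appendix A.

### 4.2 The Optimal Value

Let $\varphi$ be the standard normal density, and let $b=b_m>0$ solve $m\varphi(b)=b$. Thus

$$
\tfrac12b^2=\log m-\log(b\sqrt{2\pi}),\qquad b^2\sim2\log m.\tag{6}
$$

Put

$$
\gamma=\frac mk,\qquad u=\frac\gamma2\log\Big(1+\frac{b^2}\gamma\Big).
$$

The next two propositions are proved in Appendices B and C.

**Proposition 2 (Upper bound).** *For all $k,m\ge2$,*

$$
\frac{D(k,m)}k\le\Big(1+\frac\gamma{b^2}\Big)\frac{2+u}{1+u}\big(u+\log(2+u)\big)-\log(b\sqrt{2\pi}).
$$

**Proposition 3 (Lower bounds).** *Let $m\to\infty$.*

- *(a) If $2\le k\le m/\log^2m$, then $D(k,m)=\Omega(\sqrt{km\log m})$.*
- *(b) If $m/\log^2m\le k\le m/5$, then $D(k,m)/k\ge\log b-O(1)$.*
- *(c) If $\gamma$ stays in a compact subset of $(0,\infty)$, then $D(k,m)/k\ge u+\log u+1-\log(b\sqrt{2\pi})-o(1)$.*

**Theorem 1.** *If $m\to\infty$ and $\gamma=m/k$ stays in a compact subset of $(0,\infty)$, then*

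$$
\frac{D(k,m)}k=\frac{\gamma-1}2\log\log m+\log\log\log m+c(\gamma)+o(1),
$$

*where $c(\gamma)=1+(1-\frac\gamma2)\log\frac\gamma2-\frac12\log4\pi$. Moreover, $T=\mathbb ET+o_P(k)$.*

*Proof.* Here $u\to\infty$ and $u/b^2\to0$, so Propositions 2 and 3(c) agree up to $o(1)$. By (6),

$$u=\tfrac\gamma2\log\log m+\tfrac\gamma2\log\tfrac2\gamma+o(1),\qquad \log(b\sqrt{2\pi})=\tfrac12\log(4\pi\log m)+o(1).$$

Substitution gives the formula. The last claim follows from (5). ∎

The terms can be read as follows. Against a fixed template, the best shift of a row earns $b^2/2$ plus a bonus with an exponential tail. By (6), this falls short of the price $\log m$ by about $\log b$. An average bonus of $w$ has log-probability about $-(w-\log w-1)$ per row, and the freedom to choose the template pays for $u$ of this. Hence $w\approx u+\log u+1$. When $k=m$, the term $u$ cancels the shortfall, and $\log u$ is the triple logarithm.

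## 5 Theoretical Analysis of the Statistical Inconsistency

Throughout this section $X$ and $Y$ are independent. Let $\pi$ be the law of $Y$, and let $\hat\pi_f$ be the empirical law of $Y-f(X)$. Then

$$
\ell_{Y|X}(f)=-\sum_{i=1}^n\log\pi\big(Y_i-f(X_i)\big)-n\,\mathrm{KL}(\hat\pi_f\|\pi).\tag{7}
$$

We write $a=P(X=0)$ and $f_s(x)=s\,\mathbb I[x=0]$. The vectors $G,G'$ are independent and standard Gaussian in $\mathbb R^m$.

### 5.1 Fixed Alphabet Case

Call a distribution on a cyclic group *periodic* if some nonzero shift preserves it.

**Theorem 2.** *Fix the laws of $X$ and $Y$, both of full support. As $n\to\infty$, CLOUD selects independence w.h.p. if and only if neither law is periodic.*

*Proof.* **In case neither law is periodic.** For nonconstant $f$, the law of $Y-f(X)$ is a mixture of at least two distinct translates of $\pi$. By strict concavity, its entropy exceeds that of $Y$. There are finitely many $f$, so $\Delta_{X\to Y}/n$ has a negative limit. The same holds for $\Delta_{X\gets Y}$, and (2) excludes confounding.

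**In case a law is periodic.** By symmetry, suppose that $\tau_s\pi=\pi$ with $s\ne0$. The first term of (7) is then the same for $f_s$ and $f_0$.

The standardized counts of $\hat\pi_{f_j}$, for $j\in\{0,s\}$, converge jointly to the projections of $\sqrt a\,\tau_jG+\sqrt{1-a}\,G'$ orthogonal to $\sqrt\pi$. The removed component is the same for both values of $j$. By (3),

$$
\ell_Y-\ell_{Y|X}(f_s)\ \xrightarrow{d}\ \sqrt{a(1-a)}\,\langle\tau_sG-G,\,G'\rangle .
$$

The limit is unbounded above, so $\liminf_nP(\Delta_{X\to Y}>0)>0$. ∎

### 5.2 Large Alphabet Case

One might expect the error to fade on large alphabets, where functions are expensive. Instead it becomes certain.

**Theorem 3.** *Let $X$ and $Y$ be independent and uniform, with $2\le k\le m$, $m\to\infty$ and $n\ge m^3\log^4m$.*

1. *CLOUD selects one of the two arrows w.h.p.*
2. *If $m-k\ge\varepsilon m/\log\log m$ for a fixed $\varepsilon>0$, it selects $X\to Y$ w.h.p.*
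3. *If $k=m$, each arrow saves $m\big(\log\log\log m+1-\frac12\log8\pi+o_P(1)\big)$.*

*Proof.* By (2), confounding is excluded w.h.p. By passing to subsequences, we may treat separately the ranges

$$k\le m/\log^2m,\qquad m/\log^2m\le k\le m/5,\qquad m/5\le k\le m.$$

In these ranges, Proposition 3(a), Proposition 3(b) and Theorem 1 respectively give $D(k,m)/(k+\sqrt m)\to\infty$. Proposition 1 then gives $\Delta_{X\to Y}>0$ w.h.p., which proves claim 1. Claim 3 follows from Proposition 1 and Theorem 1 with $\gamma=1$. For claim 2 we distinguish three cases.

**In case $k\ge m/5$.** Apply Theorem 1 in both directions. Since $kc(\gamma)-mc(1/\gamma)=O(m-k)$,

$$
D(k,m)-D(m,k)=(m-k)\big(\log\log m-\log\log\log m+O(1)\big)+o(m)\ge(\varepsilon-o(1))m .
$$

Hence $\Delta_{X\to Y}>\Delta_{X\gets Y}$ w.h.p.

**In case $k\le m/5$ and $k\to\infty$.** Apply Proposition 2 with $k$ and $m$ exchanged. The ratio $\gamma$ is now at most $1/5$. Since $u$ increases with $\gamma$, we have $u\le\frac15\log b_k+O(1)$. Thus $D(m,k)/m\to-\infty$, and $\Delta_{X\gets Y}<0$ w.h.p.

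**In case $k$ is fixed.** The uniform law of large numbers gives

$$
\sqrt{2T_{m,k}/m}=\max_{\theta\in S^{k-1}}\frac1m\sum_{y}\max_s\langle\theta,\tau_sg_y\rangle\ \longrightarrow\ \mu=\max_{\theta\in S^{k-1}}\mathbb E\max_s\langle\theta,\tau_sg\rangle .
$$

At a maximizing $\theta$, Jensen's inequality gives $e^{\mu^2}<\mathbb E\sum_se^{\mu\langle\theta,\tau_sg\rangle}=ke^{\mu^2/2}$. With (5), this shows that $D(m,k)/m\to\mu^2/2-\log k<0$. Again $\Delta_{X\gets Y}<0$ w.h.p. ∎

Claim 1 is not caused by the two-stage coding of $f$. The exact NML normalizer of the model $X\to Y$ is at most $(m^{k-1}-1)\,\mathcal C(k,n)\,\mathcal C(m,n)$, so the exact NML code favors the arrow at least as much.

### 5.3 Smooth Marginal Case

False arrows do not require an exactly uniform marginal, because a smooth marginal is nearly invariant under small shifts.

**Theorem 4.** *Fix the law of $X$, of full support. Let $Y$ be obtained by dividing $\mathbb R/\mathbb Z$, equipped with a fixed positive Lipschitz density, into $m$ equal bins. If $m\to\infty$ and $m^2\log^3m\le n=o(m^{5/2})$, then CLOUD selects an arrow w.h.p.*

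*Proof.* Fix $L$ and let $0\le s\le L$. We have $\pi_y\asymp1/m$ and $\pi_{y+s}/\pi_y=1+O(1/m)$.

The first terms of (7) for $f_s$ and $f_0$ differ by a sum of $n$ i.i.d. variables of size $O(1/m)$ and mean $O(1/m^2)$. This difference is $O_P(n/m^2+\sqrt n/m)=o_P(\sqrt m)$.

For the second terms, apply (T4) to the standardized $2\times m$ table of $(\mathbb I[X=0],Y)$. The coupling error is $O_P(m\log n/\sqrt n)=o_P(1)$. The standardized counts of $\hat\pi_{f_s}$ are therefore

$$
r^{(s)}=\sqrt a\,\tau_sG+\sqrt{1-a}\,G'+d_s+z\sqrt\pi+e_s .
$$

Here $d_s$ is the deterministic mean, with $\|d_s\|^2=O(n/m^2)=o(\sqrt m)$. The scalar $z=O_P(1)$ accounts for the fixed total count, and $\|e_s\|=o_P(1)$.

Since $\sum_y|r_y^{(s)}|^3=O_P(m)$, the remainder in (3) is $o_P(\sqrt m)$. Expanding the square gives

$$
\ell_Y-\ell_{Y|X}(f_s)=\sqrt{a(1-a)}\,\big(\langle\tau_sG,G'\rangle-\langle G,G'\rangle\big)+o_P(\sqrt m).
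$$

Conditioning on $G$ shows that the $L+1$ variables $\langle\tau_sG,G'\rangle/\sqrt m$ converge to independent standard normals. The function costs only $O(\log m)$, so $\liminf P(\Delta_{X\to Y}>0)\ge L/(L+1)$. Let $L\to\infty$ and use (2). ∎

## 6 Conclusion

The description length of a causal mechanism does not pay for the search over mechanisms when the noise distribution is fitted at the same time. On two large independent fair dice, CLOUD finds an arrow with probability tending to one, and more data do not help.

For fixed alphabets, the proof of Theorem 2 points to a repair. Under independence the savings are bounded above in probability, so any surcharge on the arrows that diverges with $n$ removes the false arrows. For large dice of comparable sizes, Theorem 1 gives the necessary surcharge up to $o(m)$.

Some limitations remain. Like the consistency theorem they correct, our results concern the exact maximum likelihood function, and we have not analyzed the coordinate search used in the implementation of CLOUD. Our bound on the error term in Theorem 1 decays very slowly, so the formula should not be used as a numerical prediction for small alphabets. We have also not optimized the lower bounds on $n$.

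## Appendix A Proof of Proposition 1

Let $V$ be the standardized $k\times m$ table of counts. For any table $M$, let $S_f(M)$ and $Q_M(f)$ denote (4) computed from the rows of $M$.

The table $V$ is a normalized sum of $n$ i.i.d. centered vectors of norm at most $\sqrt{km}$. Its covariance is that of $V^0=g-\bar g\mathbf 1$, where $\bar g$ is the mean of all entries of $g=(g_x)$. By (T4) there is a coupling with

$$
\|V-V^0\|=O_P\Big(\frac{km\log n}{\sqrt n}\Big)=O_P\Big(\frac k{\sqrt m\log m}\Big).
$$

We have $Q_{V^0}(f)=Q(f)-km\bar g^2/2$, and the correction does not depend on $f$. By (5), $T=O_P(m\log m)$. The Lipschitz property of $\sqrt{2Q}$ then gives

$$
\max_fQ_V(f)=O_P(m\log m),\qquad\max_f|Q_V(f)-Q_{V^0}(f)|=O_P\big(k/\sqrt{\log m}\big).
$$

The standardized counts of $Y-f(X)$ are $S_f(V)/\sqrt k$. By (3), uniformly in $f$,

$$
\big|n\log m-\ell_{Y|X}(f)-Q_V(f)\big|=O_P\big((m\log m)^{3/2}\sqrt{m/n}\big)=o_P(\sqrt m).
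$$

Modulo constants there are $m^{k-1}$ classes of functions. Their values of $Q$ are almost surely distinct, and by shift invariance each class is equally likely to attain $T$. So a nonconstant function attains $T$ w.h.p. Finally, $Q(0)=m/2+O_P(\sqrt m)$ and $\log(m^{k-1}-1)=k\log m+O(\log m)$. Thus

$$
\Delta_{X\to Y}=T-\tfrac m2-k\log m+O_P(\sqrt m)+o_P(k).
$$

By (5), $T-\mathbb ET=O_P(\sqrt{m+k\log m})=O_P(\sqrt m)+o_P(k)$. This proves the first claim.

For the second claim, transpose the table. We still have $T_{m,k}=O_P(m\log m)$, and every error term above is $o_P(m)$. ∎

## Appendix B Proof of Proposition 2

For $\theta\in\mathbb R^m$ put

$$\xi_x(\theta)=\max_s\langle\theta,\tau_sg_x\rangle-\tfrac12\|\theta\|^2-\tfrac12b^2.$$

Suppose that $\xi_x(\theta)>v\ge0$. By the AM–GM inequality, one of the $m$ standard normal variables $\langle\theta,\tau_sg_x\rangle/\|\theta\|$ exceeds $\sqrt{b^2+2v}$. This has probability at most $m\varphi(\sqrt{b^2+2v})/b=e^{-v}$. Hence, for every $\theta$ and $0<\lambda<1$,

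$$
\mathbb E\exp\Big(\lambda\sum_x\xi_x(\theta)\Big)\le(1-\lambda)^{-k}.
$$

If $f$ attains $T$, then $\sum_x\xi_x(\theta)\ge\langle\theta,S_f\rangle-\frac k2\|\theta\|^2-\frac k2b^2$. For $r>0$, averaging over $\theta\sim N(0,\frac r{\lambda k}I)$ therefore gives

$$
(1+r)^{-m/2}\;\mathbb E\exp\Big(\frac{\lambda r}{1+r}T-\frac{\lambda kb^2}2\Big)\le(1-\lambda)^{-k}.
$$

By Jensen's inequality,

$$
\mathbb ET\le\Big(1+\frac1r\Big)\Big[\frac{kb^2}2+\frac1\lambda\Big(\frac m2\log(1+r)+k\log\frac1{1-\lambda}\Big)\Big].
$$

Take $r=b^2/\gamma$ and $\lambda=(1+u)/(2+u)$. Then $kb^2/(2r)=m/2$ and $\frac m2\log(1+r)=ku$. Equation (6) completes the proof. ∎

## Appendix C Proof of Proposition 3

Let $\Theta$ be the set of $\theta\in S^{m-1}$ such that

$$
\max_j\Big|\sum_y\theta(y)e^{2\pi ijy/m}\Big|^2\le10\log m,\qquad\max_{s\ne0}\langle\theta,\tau_s\theta\rangle\le\frac12 .
$$

The real and imaginary parts of each Fourier coefficient are linear forms of norm at most $\sqrt m$. For $s\neq0$, the function $\langle\theta,\tau_s\theta\rangle$ is 2-Lipschitz with mean zero. Hence $\sigma(\Theta)\to1$ by (T3).

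For $\theta\in\Theta$, distinct shifts of $\theta$ are at distance at least 1. Parseval's identity also gives

$$
\sum_s\langle\theta,\tau_s\theta'\rangle^2\le10\log m\qquad\text{for all }\theta'\in S^{m-1}.\tag{8}
$$

### C.1 Case (a)

Leave $\lceil k/2\rceil$ rows unshifted, and call their sum $S$. Shift each of the other rows so as to maximize its inner product with $S$. There are at least $k/3$ such rows.

Given $S$, the shifted rows are i.i.d., so their pairwise inner products have nonnegative mean. Therefore

$$
2k\,\mathbb ET\ge km+\tfrac{2k}3\,\mathbb E\max_s\langle S,\tau_sg\rangle,
$$

where $g$ is a standard Gaussian vector independent of $S$.

W.h.p., $\|S\|\ge\frac12\sqrt{km}$ and $S/\|S\|\in\Theta$. On this event, the conditional mean of the maximum is $\Omega(\sqrt{km\log m})$ by (T2). Otherwise it is still nonnegative. Since $k\log m=o(\sqrt{km\log m})$, claim (a) follows.

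### C.2 Cases (b) and (c): First Moment

Fix $\varepsilon\in(0,1)$, and then a sufficiently small $\eta\in(0,1/16)$. Set

$$
w=2\log b\quad\text{in case (b)},\qquad w=u+\log u+1-3\varepsilon\quad\text{in case (c)}.
$$

In both cases $w\to\infty$, $w=O(\log b)$ and $m/\log^2m\le k=O(m)$. We show that

$$
\mathbb ET\ge t-o(k),\qquad\text{where }t=\frac m2+k\Big(\frac{b^2}2+w-2\varepsilon\Big).\tag{9}
$$

By (6), and since $\varepsilon$ is arbitrary, this proves (b) and (c).

Let $v$ be an exponential variable of mean $w$ conditioned on $v\le w^2$. Let $\nu$ be the density of $y=b+v/b$, and put $\psi=\nu/\varphi$. Since $m\varphi(y)=b\,e^{-v-v^2/(2b^2)}$, we have, uniformly on the support of $\nu$,

$$
\log\frac{\psi(y)}m=v-\frac vw-\log w+o(1).\tag{10}
$$

Given $\theta\in S^{m-1}$ and $f$, write $\tau_{f(x)}g_x=y_x\theta+\zeta_x$ with $\zeta_x\perp\theta$. Put

$$v_x=b(y_x-b),\qquad J_x=\max\{0,\log(\psi(y_x)/m)\}.$$

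For $A\subset\mathbb Z_k$ define

$$
r_A=\sqrt{km}+\sqrt{2k\log\Big(k^2\tbinom k{|A|}\Big)},\qquad
\Lambda_A=\begin{cases}k(w-\log w-1+\varepsilon),&|A|>(1-\eta)k,\\(1-\eta^2/8)\,kw,&\eta k<|A|\le(1-\eta)k,\\2\sqrt\eta\,kw,&|A|\le\eta k.\end{cases}
$$

Let $\mathcal E(\theta,f)$ be the event that the following three conditions hold:

- **(E1)** $\sum_xv_x\ge k(w-\varepsilon)$ and $\|\sum_x\zeta_x\|^2\ge k(m-2\varepsilon k)$.
- **(E2)** $\sum_{x\in A}J_x\le\Lambda_A$ for all $A$.
- **(E3)** $\|\sum_{x\in A}\zeta_x\|\le r_A$ for all $A$.

We apply the second moment method to

$$
Z=\int_\Theta\sum_f\ \prod_x\frac{\psi(y_x)}m\ \mathbb I[\mathcal E(\theta,f)]\,d\sigma(\theta).
$$

Since $2kQ(f)=(\sum_xy_x)^2+\|\sum_x\zeta_x\|^2$, condition (E1) implies $Q(f)\ge t$. Thus $Z>0$ implies $T\ge t$.

Tilt the Gaussian measure by $\prod_x\psi(y_x)$. Under the tilted measure, the $y_x$ have density $\nu$, the $\zeta_x$ are standard Gaussian in $\theta^\perp$, and all of them are independent. We check that $\mathcal E(\theta,f)$ holds w.h.p. under this measure.

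Condition (E1) follows from Chebyshev's inequality, because $\mathbb Ev_x=w-o(1)$ and $\sqrt m=o(k)$. Condition (E3) fails with probability at most $1/k$, by (T1) and a union bound.

For (E2), equation (10) gives $0\le J_x\le v_x\le w^2$ for large $m$. The negative part of (10) has mean $O(\log^2w/w)$. Hence

$$
\mathbb EJ_x=w-\log w-1+o(1),\qquad\mathbb EJ_x^2\le2w^2,\qquad P(J_x\le\eta w/4)\le\eta/3 .
$$

By Chebyshev's inequality, the following hold w.h.p.:

- $\sum_xJ_x\le k(w-\log w-1+\varepsilon)$;
- at most $\eta k/2$ of the $J_x$ are at most $\eta w/4$;
- $\sum_xJ_x^2\le4kw^2$.

The first gives the first case of $\Lambda_A$. The second shows that any $\eta k$ rows carry at least $\eta^2kw/8$ of the total, which gives the second case. The third gives the last case by the Cauchy–Schwarz inequality.

We conclude that $\mathbb EZ\to1$.

### C.3 Cases (b) and (c): Second Moment

Fix $\theta,\theta'\in\Theta$, and put $\rho_s=\langle\theta,\tau_s\theta'\rangle$. Call a shift $s$ *close* if $\rho_s>1-1/b$. For large $m$ at most one shift is close, since distinct shifts of $\theta'$ are at distance at least 1.

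Primed quantities refer to $(\theta',f')$. The standard normal variables $y_x$ and $y'_x$ have correlation $\rho_{f(x)-f'(x)}$.

**Rows whose relative shift is not close.** Let $\kappa(\rho)=\mathbb E\psi(y)\psi(y')$, where $y,y'$ are standard normal with correlation $\rho$. The ratio of their joint density to $\varphi(y)\varphi(y')$ is

$$
\frac1{\sqrt{1-\rho^2}}\exp\frac{2\rho yy'-\rho^2(y^2+y'^2)}{2(1-\rho^2)}\ \le\ \frac1{\sqrt{1-\rho^2}}\exp\frac{\rho\,yy'}{1+\rho}.
$$

The value $\kappa(\rho)$ is the average of this ratio under $\nu\otimes\nu$. On the support of $\nu\otimes\nu$ we have $b^2\le yy'\le2\log m+2w^2$. For large $m$ this yields three bounds:

- If $\rho\le0$, then $\kappa(\rho)\le1$. (At $\rho=-1$ it is zero.)
- If $0\le\rho\le e^{-b/20}$, then $\kappa(\rho)\le1+O(b^2e^{-b/20})$.
- If $0\le\rho\le1-1/b$, then $\frac\rho{1+\rho}\le\frac12-\frac1{4b}$, and so $\kappa(\rho)/m\le\sqrt b\,e^{w^2-b/4}\le e^{-b/5}$.

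By (8), at most $10e^{b/10}\log m$ shifts have $\rho_s>e^{-b/20}$. Therefore

$$
\frac1m\sum_{s\text{ not close}}\kappa(\rho_s)\le1+e^{-b/30}.\tag{11}
$$

Put $B=(1+e^{-b/30})^k$. Expand $\mathbb EZ^2$, and group the terms according to the set

$$A=\{x:f(x)-f'(x)\text{ is close}\}.$$

Dropping the indicators and using (11), we find that the terms with $A=\emptyset$ contribute at most $B$.

**Rows whose relative shift is close.** Fix $A\ne\emptyset$ and the value $s$ of the close shift. Whenever the integrand is nonzero, (E2) for $(\theta',f')$ gives

$$\prod_{x\in A}\frac{\psi(y'_x)}m\le e^{\Lambda_A}.$$

In addition, $\theta'$ lies in two caps.

1. Since $s$ is close, $\theta'$ makes an acute angle with $\tau_{-s}\theta$ whose sine is at most $\sqrt{2/b}$.
2. The vector $U=\sum_{x\in A}\tau_{f(x)-s}g_x$ equals $\sum_{x\in A}(y'_x\theta'+\zeta'_x)$, and each $y'_x\ge b$. By (E3), $\theta'$ makes an acute angle with $U$ whose sine is at most $r_A/(b|A|)$.

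Both caps are determined by $\theta$, $s$, the restriction $f|_A$ and the rows in $A$. Replace the two indicators by the indicator that $\theta'$ lies in both caps, and integrate in the following order.

First take the expectation over the rows outside $A$ and sum over their shifts. By (11), this gives a factor of at most $B$. Next integrate over $\theta'$, using the cap bound in (T3). What remains is $\prod_{x\in A}\psi(y_x)/m$, whose expectation summed over $f|_A$ equals 1.

Summing over $s$ and $A$, we obtain

$$
\mathbb EZ^2\le B\,(1+m\Sigma),\qquad\Sigma=\sum_{A\ne\emptyset}e^{\Lambda_A}\min\Big\{\sqrt{\frac2b},\ \frac{r_A}{b|A|}\Big\}^{m-1}.
$$

We claim that $m\Sigma\to0$.

**In case (b).** Every $\Lambda_A$ is at most $kw\le\frac25m\log b$. The first cap gives $\Sigma\le e^{O(m)}\,b^{2m/5-(m-1)/2}$, which proves the claim.

**In case (c).** Here

$$kw=(1+o(1))\,m\log b,\qquad w-\log w-1+\varepsilon=u-2\varepsilon+o(1),\qquad(\sqrt\gamma/b)^{m-1}=e^{-ku+o(k)}.$$

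We bound $\Sigma$ separately on the three ranges of $|A|$.

- For $|A|\le\eta k$, the first cap bounds the contribution by $b^{(2\sqrt\eta-1/2+o(1))m}$.
- For $\eta k<|A|\le(1-\eta)k$, we have $r_A/|A|=O(1)$. The second cap bounds the contribution by $b^{(-\eta^2/8+o(1))m}$.
- For $|A|>(1-\eta)k$, there are at most $e^{kh(\eta)}$ sets, where $h$ is the binary entropy. The second cap bounds the contribution by
$$
\exp\Big(k\Big[-2\varepsilon+h(\eta)+\gamma\log\frac{1+\sqrt{2h(\eta)/\gamma}}{1-\eta}+o(1)\Big]\Big).
$$
For sufficiently small $\eta$, this is eventually at most $e^{-\varepsilon k}$.

This proves the claim in both cases. Hence, for large $m$,

$$
P(T\ge t)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac1{2B}.
$$

Since $\sqrt{2T}$ is 1-Lipschitz, (T1) forces $\sqrt{2t}\le\sqrt{2\,\mathbb ET}+\sqrt{2\log2B}$. It follows that

$$\mathbb ET\ge t-2\sqrt{t\log2B}.$$

Finally, $t=O(k\log^2m)$, $\log2B\le1+ke^{-b/30}$ and $b\sim\sqrt{2\log m}$. The loss $2\sqrt{t\log 2B}$ is therefore $o(k)$, which proves (9). ∎
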